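# Oscillation of One-step Near-optimal Treatment Recommendations: Limiting Frequencies and, with One Covariate, a One-half Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An alternative individualized treatment recommendation (A-ITR) lists every treatment whose mean outcome is within a factor $c$ of the best. The one-step method of Meng, Zhao, Fu and Qiao fits treatment margins under a bent hinge loss and lists the treatments with nonnegative margins. It is Fisher consistent, but the target margin of every alternative is exactly zero. We ask which lists patients receive as the sample grows. We study Gaussian-kernel and growing-degree polynomial fits when the covariates have a density and each treatment is near-optimal for some patients but not all. The fitted list is then inconsistent whenever alternatives occur with positive probability. Where some treatment is not near-optimal, an alternative with outcome ratio $r$ is offered with limiting frequency $(c/r-1)/(c-1)$. Where all of three or more treatments are near-optimal, the limiting first-order conditions leave the frequencies undetermined. Our main results treat this case for one covariate, with continuous means and finitely many decision boundaries. The frequencies of the two best treatments sum to at least one, and those of the two worst sum to at most one. In particular, where all treatments are equivalent, each is offered to exactly half of the patients. Under a further crossing condition, these offers form locally periodic stripes of explicit wavelength.

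## 1 Introduction

An individualized treatment recommendation (ITR) assigns a treatment on the basis of a patient's covariates. When several treatments work about equally well, reporting all of them lets cost, side effects and preference enter the final choice.

Single-valued rules are commonly estimated by regression (Qian and Murphy, 2011) or by outcome weighted learning (Zhao et al., 2012; see Wang, 2026, for recent theory). Set-valued rules have been developed for competing outcomes (Laber et al., 2014) and for uncertainty about the best treatment (Fuentes-Vicente et al., 2026). Meng et al. (2020) defined the optimal A-ITR as the set of treatments within a fixed factor of the best. Their one-step estimator uses the bent losses of classification with reject and refine options (Bartlett and Wegkamp, 2008; Zhang et al., 2018). They proved Fisher consistency and bounded the excess surrogate risk.

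Those results do not say what happens to the estimated list. The method offers a treatment when its fitted margin is nonnegative, and the population margin of every near-optimal alternative is zero. Whether a patient hears about an alternative is therefore decided by the sign of a vanishing error. To our knowledge, the behavior of this sign has not been studied.

In this paper we study it for the bent hinge loss with Gaussian-kernel or polynomial fits. We assume that the covariates have a density, that the population minimizer is not tied, and that each treatment is near-optimal for some patients but not all. Theorem 1 gives the limiting frequency with which each treatment is offered, in any dimension, wherever some treatment is not near-optimal. On the remaining region the same argument leaves one function undetermined as soon as there are $k\ge3$ treatments. If all treatments are equivalent there, it allows any common frequency between $1/k$ and $1-1/k$.

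Our main results concern one covariate, with continuous means and finitely many decision boundaries. Theorem 2 confines the undetermined function to an explicit interval. For equivalent treatments the interval is a point, and the frequency is $1/2$ for every $k$. Theorem 3 shows, under a crossing condition, that offers form locally periodic stripes. For equivalent treatments, patients half a wavelength apart then receive complementary lists.

The closest statistical work is that of Steinwart (2003) and Bartlett and Tewari (2007) on the limiting fraction of support vectors. The proof of Theorem 1 adapts their idea of combining subgradient conditions with the fact that analytic functions have no flat pieces. Theorems 2 and 3 need other tools, whose scalar antecedents are classical. These include sign patterns in $L^1$ approximation and Markov's moment problem (Krein and Nudelman, 1977; Kroó and Peherstorfer, 1987), the oscillation forced by a spectral gap (Eremenko and Novikov, 2004), and potential theory for zeros of approximants (Blatt et al., 1988). Here the margins are coupled, only differences of their weighted loss slopes have a spectral gap, and the size of the error is unknown. We handle this with a positive analytic rescaling that preserves all signs and produces a stationary band-limited limit.

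Section 2 reviews the one-step method. Section 3 gives the limiting frequencies, Section 4 treats one covariate, and Section 5 concludes. The proofs follow in the supplementary materials.

## 2 Background

### 2.1 Near-optimal Recommendations

We observe $n$ independent copies of $(X,A,Y)$. Here $X\in[0,1]^p$ has law $P_X$, the treatment $A$ lies in $\mathcal A=\{1,\dots,k\}$, and smaller outcomes $Y\ge0$ are preferred. The propensity $p(A\mid X)$ is known and positive. Put $w=Y/p(A\mid X)$ and
$$\mu_j(x)=E(Y\mid X=x,A=j)=E(w\,1\{A=j\}\mid X=x).$$
Write $\mu_{(1)}\le\dots\le\mu_{(k)}$ for the ordered means. For a fixed $c>1$, the optimal A-ITR is
$$\phi^*(x)=\{j:\mu_j(x)\le c\,\mu_{(1)}(x)\}.$$
As in Meng et al. (2020), let $R_1$, $R_2$ and $R_3$ be the regions where $|\phi^*|=1$, $1<|\phi^*|<k$ and $|\phi^*|=k$.

**Assumption 1.** $X$ has a Lebesgue density, every $\mu_j$ is positive, and $w$ is bounded. We rescale so that $w\le1$.

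**Assumption 2.** Almost surely, no $\mu_j$ equals $c\mu_{(1)}$, and outside $R_3$ the best treatment is unique. Moreover, $0<P\{j\in\phi^*(X)\}<1$ for every $j$.

Ties among the means are allowed on $R_3$. Thus there may be a subgroup of patients for whom the choice of treatment makes no difference.

### 2.2 The One-step Method

The bent hinge loss is $\ell(t)=(1+t)_++(c-1)t_+$. The angle-based method fits $k-1$ functions and takes their inner products with the vertices of a centered regular simplex. Up to a constant factor in the penalty, this is the same as fitting $k$ margins that sum to zero:
$$\hat u\in\mathop{\rm argmin}_{u_j\in\mathcal H_n,\ \sum_ju_j=0}\ \frac1n\sum_{i=1}^nw_i\,\ell\{u_{A_i}(X_i)\}+\lambda_n\sum_j\|u_j\|^2 .\tag{1}$$
The one-step A-ITR is $\hat\phi(x)=\{j:\hat u_j(x)\ge0\}$. We write $I_j(x)=1\{j\in\hat\phi(x)\}$.

**Assumption 3.** One of the following holds, with deterministic tuning parameters.

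- **(P)** $\mathcal H_n$ consists of the polynomials of degree at most $m_n$, where $m_n\to\infty$ and $m_n^p=o(n)$. Here $\lambda_n=0$ and $\hat u$ is any minimizer.
- **(G)** $\mathcal H_n$ is the reproducing kernel Hilbert space of $\exp\{-|x-x'|^2/(2\sigma^2)\}$, with $\sigma$ fixed and with or without a penalized intercept. Here $\lambda_n\to0$ and $\log(1/\lambda_n)=o(n^{1/p})$.

The population margins, which go back to Zhang et al. (2018), are
$$u_j^*(x)=\begin{cases}k-|\phi^*(x)|,&j\text{ is best at }x,\\0,&j\in\phi^*(x)\text{ is not best},\\-1,&j\notin\phi^*(x).\end{cases}$$
In particular, $u^*=0$ on $R_3$.

**Proposition 1.** *Under Assumptions 1–3, with probability one, $\hat u\to u^*$ in $P_X$-probability.*

## 3 Limiting Frequencies

We say that $I_j$ converges *weakly* to $q_j$ on a region if $\int_GI_j\,dP_X\to\int_Gq_j\,dP_X$ for every measurable subset $G$ of that region. Then $q_j(x)$ is the limiting share of patients like $x$ who are offered treatment $j$. By weak compactness, every subsequence of $(I_1,\dots,I_k)$ has a weak limit point.

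**Theorem 1.** *Under Assumptions 1–3, the following hold with probability one.*

*(a) On $R_1\cup R_2$, each $I_j$ converges weakly to*
$$q_j=\frac{(c\mu_{(1)}/\mu_j-1)_+}{c-1}.$$

*(b) On $R_3$, every weak limit point satisfies, for some function $\theta$,*
$$q_j=\frac{\theta/\mu_j-1}{c-1},\qquad1\le\sum_jq_j\le k-1.\tag{2}$$
*If $k=2$, then $I_1$ converges weakly on $R_3$ to $(c\mu_2-\mu_1)/\{(c-1)(\mu_1+\mu_2)\}$.*

For example, take $c=1.2$. On $R_2$, an alternative that is 10% worse than the best is offered to 5 of every 11 eligible patients. With only two treatments and the same ratio, the *better* treatment is withheld from 5 of every 21.

Meng et al. (2020) also proposed a normalized rule for practical use,
$$\hat\phi_\delta=\{j:\hat u_j\ge\delta\,|\min\nolimits_l\hat u_l|\},$$
where $\delta$ is a tuning parameter. Call a rule consistent if the $P_X$-probability that it differs from $\phi^*$ tends to zero.

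**Corollary 1.** *Under Assumptions 1–3, the following hold with probability one.*

*(a) $\hat\phi$ is consistent if and only if $P_X(R_1)=1$.*

*(b) For almost every $x\in R_2$, each near-optimal treatment other than the best enters and leaves $\hat\phi(x)$ infinitely often.*

*(c) For fixed $\delta\in(-1,0)$, $\hat\phi_\delta$ is consistent on $R_1\cup R_2$. If $P_X(R_3)>0$, no sequence of values of $\delta$ makes it consistent overall.*

*(d) The rule $\{j:\hat u_j\ge-1/2\}$ is consistent.*

Part (d) uses an absolute threshold, as do Bartlett and Wegkamp (2008) and Zhang et al. (2018). Part (c) singles out $R_3$ as the region where normalization cannot restore consistency. It is also the region that Theorem 1 leaves unresolved when $k\ge3$.

## 4 Theory for One Covariate

**Assumption 4.** $p=1$, and the density of $X$ and all $\mu_j$ are continuous and positive on $[0,1]$. The equalities and ties excluded in Assumption 2 occur at only finitely many points.

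These points cut $(0,1)$ into open intervals, which we call *cells*. Both $\phi^*$ and $u^*$ are constant on each cell.

### 4.1 The One-half Law

Let $q_{(j)}$ denote the frequency of the treatment with mean $\mu_{(j)}$.

**Theorem 2.** *Under Assumptions 1–4, with probability one, every weak limit point satisfies*
$$q_{(1)}+q_{(2)}\ \ge\ 1\ \ge\ q_{(k-1)}+q_{(k)}$$
*almost everywhere on $R_3$. Equivalently, the function $\theta$ in (2) satisfies*
$$\frac{1+c}{\mu_{(1)}^{-1}+\mu_{(2)}^{-1}}\ \le\ \theta\ \le\ \frac{1+c}{\mu_{(k-1)}^{-1}+\mu_{(k)}^{-1}}.\tag{3}$$
*In particular, on the set where $\mu_1=\dots=\mu_k$, every $I_j$ converges weakly to $1/2$.*

On this set the correct list has $k$ entries, whereas the mean length of the fitted list tends to $k/2$. The value does not depend on $c$, on the propensity, or on how the treatments differ elsewhere. It is also stable under small differences between treatments, since (3) gives
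$$\Big|q_j-\frac12\Big|\le\frac{c+1}{2(c-1)}\Big(\frac{\mu_{(k)}}{\mu_{(1)}}-1\Big)\quad\text{on }R_3.$$

The value $1/2$ does not come from symmetric sampling noise. The theorem holds however slowly the model grows, including when approximation error dominates. Instead, the signs of the locally largest margins turn out to be those of shifted sinusoids with a common frequency and zero sum. Such sinusoids cannot all be positive for less than half of a period, nor all for more than half.

### 4.2 Stripes

Write $x=\sin^2(\tau/2)$ with $0\le\tau\le\pi$, and regard functions of $x$ as functions of $\tau$. Define the *effective degree*
$$m=m_n\ \text{ under (P)},\qquad m=\frac{\log(1/\lambda_n)}{\log\log(1/\lambda_n)}\ \text{ under (G)}.$$
Call treatment $j$ *regular* if there are two adjacent cells, both outside $R_3$, such that $j$ is near-optimal on exactly one of them. This is the crossing condition mentioned earlier.

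**Theorem 3.** *Suppose Assumptions 1–4 hold. Let $J$ be a compact interval inside a cell, and suppose that one of the following holds:*

1. *$k=2$ and $J\subset R_3$;*
2. *$j$ is regular, $J\subset R_2$, and $j$ is near-optimal but not best on $J$;*
3. *$j$ is regular and $\mu_1=\dots=\mu_k$ on $J$.*

*Let $q_j$ be the limit given by Theorem 1 or 2. With probability one, for every $r>0$,*
$$\int_J\min_{\varphi}\int_{-r}^r\Big|I_j(\tau+t/m)-1\big\{\cos(t-\varphi)\ge\cos(\pi q_j(\tau))\big\}\Big|\,dt\,d\tau\to0.$$

Thus, around a typical patient, treatment $j$ is offered on one stripe in each period of length $2\pi/m$, and the stripe fills a fraction $q_j$ of the period. Under (G) with $\lambda_n=n^{-a}$, the effective degree is asymptotic to $a\log n/\log\log n$, so the stripes narrow very slowly.

**Corollary 2.** *Under Assumptions 1–4, suppose all treatments are regular and their means coincide on a compact interval $J$ inside a cell. With probability one,*
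$$\hat\phi(\tau+\pi/m)=\mathcal A\setminus\hat\phi(\tau)$$
*for all $\tau\in J$ outside a set whose measure tends to zero.*

Two nearly identical patients, both of whom should be offered everything, are then offered no treatment in common.

## 5 Conclusion

Under our assumptions the one-step margins converge, but the lists obtained from their signs do not converge to the optimal lists when alternatives exist. We found the limiting frequencies outside $R_3$. With one covariate we also obtained the one-half law and, under a crossing condition, the local pattern of offers. These findings are compatible with the Fisher consistency and risk bounds of Meng et al. (2020). In practice they favor the threshold $-1/2$.

Several questions remain. For $k\ge3$ and unequal means on $R_3$, we have bounds but do not know whether the frequencies converge. We do not identify the relative phases of the stripes, so the joint law of the list is not determined in general. We also do not know whether the one-half law holds for $k\ge3$ with several covariates. All our results are asymptotic.

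## Supplementary Materials

Let $P_n$ be the empirical law. Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]^p$, and $|E|$ the Lebesgue measure of a set $E$. The right derivative of $\ell$ at $\hat u_j$ is
$$s_j=1\{\hat u_j\ge-1\}+(c-1)1\{\hat u_j\ge0\}.$$

### S1 Preliminaries

**Polynomial approximation.** Under (G), comparison with $u=0$ in (1) gives $\|\hat u_j\|\le\lambda_n^{-1/2}$. By the reproducing property, every derivative of $\hat u_j$ of order $d\ge1$ in a unit direction is bounded by
$$\lambda_n^{-1/2}\sigma^{-d}\{(2d-1)!!\}^{1/2}\le\lambda_n^{-1/2}(\sqrt2/\sigma)^d(d!)^{1/2}.\tag{4}$$
Put $M=\lceil\log(1/\lambda_n)\rceil$, and let $\tilde u_j$ be the Taylor polynomial of degree $M-1$ at the origin. Under (P), put $M=m_n$ and $\tilde u=\hat u$. In both cases there are deterministic $\epsilon_n\ge0$ with
$$\deg\tilde u_j\le M,\qquad M^p=o(n),\qquad\|\hat u_j-\tilde u_j\|_\infty\le\epsilon_n,\qquad\epsilon_n^{1/M}\to0.$$

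**Remez inequality.** If $h$ is a polynomial of degree at most $d$ and $E\subset[0,1]^p$ has positive measure, then
$$\|h\|_\infty\le(4p/|E|)^d\sup\nolimits_E|h|\tag{5}$$
(Brudnyi and Ganzburg, 1973). For $p=1$, the factor may be replaced by the value at $2/|E|-1$ of the Chebyshev polynomial of degree $d$. This value is $e^{o(d)}$ as $|E|\to1$.

**A uniform law.** Let $\mathcal L_n$ be a deterministic linear space of continuous functions that has dimension $D_n=o(n)$ and contains all polynomials of degree at most $M$. Put
$$Z_n=\sup\big|(P_n-P)\big[w\,1\{A=j\}\,g(X)\,1\{h(X)\ge0\}\big]\big|,$$
where the supremum is over $j$ and over $g,h\in\mathcal L_n$ with $\|g\|_\infty\le1$. The two varying factors range over bounded VC classes of index $O(D_n)$. The uniform entropy bound therefore gives $EZ_n=O\{(D_n/n)^{1/2}\}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Bounded differences gives $P(Z_n>EZ_n+z)\le e^{-nz^2/2}$. Hence $Z_n\to0$ almost surely.

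Finally, fix a countable family $\mathcal G$ that is dense in $L^1(P_X)$. It consists of polynomials under (P), and of members of the kernel space under (G).

### S2 Proofs for Sections 2 and 3

**Proof of Proposition 1.** Let $[a_j,b_j]$ be the subdifferential of $\ell$ at $u_j^*(x)$. It is $[0,1]$, $[1,c]$ or $\{c\}$. Put
$$\theta_0=c\mu_{(1)}\ \text{ outside }R_3,\qquad\theta_0=(c\mu_{(1)}+\mu_{(k)})/2\ \text{ on }R_3.$$
By Assumption 2,
$$a_j<\theta_0/\mu_j<b_j,\tag{6}$$
except for the best treatment outside $R_3$, for which all three numbers equal $c$.

On vectors with zero sum, the conditional risk is
$$\mathcal R_x(u)=\sum_j\mu_j\ell(u_j)=\sum_j\{\mu_j\ell(u_j)-\theta_0u_j\}.$$
The value $u_j^*$ minimizes the $j$th term on the right, and does so uniquely for all but at most one $j$. Thus $u^*(x)$ is the unique minimizer of the convex function $\mathcal R_x$. Also $\mathcal R_x(u^*)\le\sum_j\mu_j\le1$.

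For $H>0$ let $\ell_H=\min(\ell,H)$, so that $\ell_H(v)=\int1\{v\ge t\}\,d\ell_H(t)$. Then
$$|(P_n-P)\,w\ell_H(\hat u_A)|\le kHZ_n+2c\epsilon_n\to0.$$
Compare $\hat u$ in (1) with fixed zero-sum vectors whose first $k-1$ coordinates lie in $\mathcal G$. The strong law and the density of $\mathcal G$ give
$$\limsup_nP\,w\ell_H(\hat u_A)\le\int\mathcal R_x(u^*)\,dP_X.$$
Where $H\mu_{(1)}\ge2$, we have $\sum_j\mu_j\ell_H(u_j)\ge\min\{\mathcal R_x(u),2\}$. Therefore
$$\limsup_n\int\min\{\mathcal R_x(\hat u)-\mathcal R_x(u^*),1\}\,dP_X\le2P_X(H\mu_{(1)}<2).$$
Let $H\to\infty$. The conditional excess risk tends to zero in $P_X$-probability, and convexity and uniqueness give the result. ∎

By Assumption 2, each $u_j^*$ equals $-1$ with positive probability and is nonnegative with positive probability. Hence, almost surely, for all large $n$,
$$\inf_{t\in\mathbb R}\|\hat u_j-t\|_\infty\ge1/3\quad\text{for every }j.\tag{7}$$

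**Lemma 1.** *Let $\mathcal G_n\subset\mathcal H_n$ be deterministic sets of functions bounded by one, with spans of dimension $o(n)$. Under (G), assume also that $\lambda_n^{1/2}\sup_{g\in\mathcal G_n}\|g\|\to0$. Then, almost surely, for all $i,j$,*
$$\sup_{g\in\mathcal G_n}\Big|\int g\,(\mu_is_i-\mu_js_j)\,dP_X\Big|\to0.$$

*Proof.* Include $\mathcal G_n$ in $\mathcal L_n$. Perturb $(\hat u_i,\hat u_j)$ in the directions $\pm(g,-g)$. Both one-sided derivatives of (1) are nonnegative, so
$$\big|P_n[wg\,(1\{A=i\}s_i-1\{A=j\}s_j)]\big|\le c\,P_n\big[w\,1\{\hat u_A\in\{-1,0\}\}\big]+4\lambda_n^{1/2}\|g\|.\tag{8}$$
The last term is absent under (P).

Let $N_l=\{|\tilde u_l|\le\epsilon_n\}\cup\{|\tilde u_l+1|\le\epsilon_n\}$. By (5) and (7), $|N_l|\le8p(4\epsilon_n)^{1/M}\to0$, so $P_X(N_l)\to0$. Moreover,
$$P_n[w\,1\{A=l\}1_{N_l}]\le P_X(N_l)+6Z_n\to0.$$
The set $N_l$ contains $\{\hat u_l\in\{-1,0\}\}$, so the right side of (8) tends to zero uniformly in $g$. Outside $N_l$, the value of $s_l$ is unchanged when $\tilde u_l$ replaces $\hat u_l$. The uniform law thus lets us replace $P_n$ by $P$ on the left of (8), with an error that vanishes uniformly. ∎

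**Proof of Theorem 1.** Apply Lemma 1 to a multiple of each member of $\mathcal G$. By density, $\mu_is_i-\mu_js_j\to0$ weakly. On $\{j\in\phi^*\}$, Proposition 1 gives $s_j-1-(c-1)I_j\to0$ in probability. So, for any weak limit point $q$, the number $\mu_j\{1+(c-1)q_j\}$ has a common value $\theta(x)$ over $j\in\phi^*(x)$.

Proposition 1 also gives $q_j=0$ for $j\notin\phi^*$, and $q_j=1$ for the best treatment outside $R_3$. Thus $\theta=c\mu_{(1)}$ outside $R_3$, which proves (a).

The list is never empty, because the margins sum to zero. It is full only where $\hat u=0$, and this is a null set by (7) and analyticity. This proves (2). For $k=2$, solve $q_1+q_2=1$ for $\theta$. ∎

**Proof of Corollary 1.** Part (d), the first claim in (c) and sufficiency in (a) follow from Proposition 1. Necessity in (a) holds because alternatives on $R_2$ have $0<q_j<1$, and the list is almost never full.

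For (b), fix the sample sequence and an integer $N$. Consider the subset of $R_2\cap\{0<q_j<1\}$ on which $I_j=1$ for all $n\ge N$. The weak limit on this subset is both $1$ and $q_j$, so the subset is null. The same holds with $I_j=0$. Take the union over $N$.

Finally, $\hat\phi_\delta$ is always full if $\delta\le-1$, and is full only where $\hat u=0$ if $\delta>-1$. Its error probability is eventually at least $\min\{P_X(R_3),1-P_X(R_3)\}$, and Assumption 2 gives $P_X(R_3)<1$. ∎

### S3 Local Limits and Potentials

From now on Assumption 4 holds. Fix a sample sequence for which Proposition 1 and the countably many applications of Lemma 1 are valid. Probabilities and expectations below refer to an auxiliary random location.

Extend functions of $\tau$ evenly and $2\pi$-periodically to $\mathbb R$. Then $v(z)=\hat u(\sin^2(z/2))$ is entire, periodic and real on the real axis. For $B\subset\mathcal A$, write $v_B=(v_l)_{l\in B}$ and let $|v_B|$ be its Euclidean norm. Under (G), note that
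$$\log(1/\lambda_n)=\{1+o(1)\}\,m\log m.$$

Let $J$ be a compact interval of positive length inside a cell, and let $T$ be uniform on $J$. The pair consisting of $T$ and $t\mapsto(s_l(T+t/m))_l$ takes values in a compact metrizable space, if the second component has the weak-star topology of $L^\infty(\mathbb R)$. A subsequential limit in distribution $(T,S)$ is called a *local limit*.

Shifting $T$ by $h/m$ changes its law by $o(1)$ in total variation. So every local limit is *stationary*: $(T,S(\cdot+h))$ has the same law as $(T,S)$. Proposition 1 gives $a_l\le S_l\le b_l$.

We say that a bounded, possibly random, function $e$ *has a gap* if $\psi*e=0$ almost surely for every integrable $\psi$ whose Fourier transform has compact support in $(-1,1)$.

**Lemma 2.** *In every local limit, $\mu_i(T)S_i-\mu_j(T)S_j$ has a gap for all $i,j$.*

*Proof.* Let $\gamma=1$ under (P) and $\gamma(x)=e^{-x^2/(2\sigma^2)}$ under (G). For rational $a\in(0,1)$, let $\mathcal G_n$ consist of the products $g\gamma$, where $g$ is a polynomial of degree at most $am$ with $\|g\|_\infty\le1$.

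The coefficients of such a $g$ are $e^{O(m)}$. Under (G), $\|x^d\gamma\|=\sigma^d(d!)^{1/2}$, so
$$\lambda_n^{1/2}\|g\gamma\|\le\exp[-\{1-a-o(1)\}\,m\log m/2]\to0.$$
Thus Lemma 1 applies.

Let $\omega$ be the density of $X$, and put $F=\gamma\omega\,|\sin\tau|\,(\mu_is_i-\mu_js_j)$. Since $F$ is even, Lemma 1 gives $\int_{-\pi}^\pi GF\,d\tau\to0$, uniformly over trigonometric polynomials $G$ of degree at most $am$ that are bounded by one.

Suppose the transform of $\psi$ is supported in $[-a,a]$. For any periodic $\chi$ bounded by one, $\int\psi(t)\chi(\tau-t/m)\,dt$ is a trigonometric polynomial of degree at most $am$, bounded by $\|\psi\|_1$. Taking the supremum over $\chi$ gives
$$\int_{-\pi}^\pi\Big|\int\psi(t)F(\tau+t/m)\,dt\Big|\,d\tau\to0.$$
The factors $\mu_l$ and $\gamma\omega|\sin\tau|$ are uniformly continuous and are positive on $J$. We may therefore evaluate them at $\tau$ and pass to the limit. Applying this to translates of $\psi$ proves the lemma. ∎

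**Lemma 3.** *Fix a nonempty $B$ and a constant real vector $u$. Every subsequence has a further subsequence along which $m^{-1}\log|v_B-u_B|$ converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $U$ with $U(z)\le|\operatorname{Im}z|$.*

*Proof.* Fix $a>1$. Under (G), (4) shows that the Taylor remainder of $\hat u_l$ beyond degree $am$ is at most
$$\exp[-\{a-1-o(1)\}\,m\log m/2]$$
on every fixed complex disc. Under (P) the remainder is zero.

By Proposition 1, the Taylor polynomial is bounded by $k+1$ on a subset of $[0,1]$ of measure $1-o(1)$. The one-dimensional Remez inequality bounds it by $e^{o(m)}$ on $[0,1]$. A trigonometric polynomial of degree $d$ is bounded at height $y$ by $e^{d|y|}$ times its maximum on the real axis. Letting $a\downarrow1$, we obtain
$$m^{-1}\log|v_B(z)-u_B|\le|\operatorname{Im}z|+o(1)$$
locally uniformly.

These functions are subharmonic. By (7), no subsequence tends to $-\infty$ locally uniformly. The compactness theorem for subharmonic functions (Hörmander, 1983, Theorem 4.1.9) gives the claim. ∎

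We call such a limit $U$ a *potential*, and $\rho=\Delta U/(2\pi)$ its Riesz measure. The Riesz measure of $|\operatorname{Im}z|$ is $d\tau/\pi$ on the real axis.

The next lemma is a form of a classical bound for functions analytic in a strip (see Akhiezer, 1956).

**Lemma 4.** *Let $L\ge2$. Suppose $f$ is analytic on $|\operatorname{Im}z|<L$, satisfies $|f|\le e^L$ there, and has a gap on the real axis. Then $|f(0)|$ is bounded by an absolute constant.*

*Proof.* Take $3/4<a<1$ and $3/2<y<L$. Let $\kappa(\xi)$ equal $1/(2\cosh y\xi)$ for $|\xi|\ge a$, vanish for $|\xi|\le a-1/y$, and be linear in between. Then
$$\|\kappa\|_2\le Cy^{-1/2}e^{-ay},\qquad\|\kappa'\|_2\le Cy^{1/2}e^{-ay}.$$
By the Carlson–Beurling inequality, the inverse Fourier transform $K$ of $\kappa$ satisfies $\|K\|_1\le C(\|\kappa\|_2\|\kappa'\|_2)^{1/2}\le C'e^{-ay}$.

Since $2\kappa(\xi)\cosh y\xi=1$ on a neighborhood of the spectrum of $f$,
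$$f=K*\{f(\cdot+\mathrm iy)+f(\cdot-\mathrm iy)\}.$$
Thus $|f(0)|\le2C'e^{L-ay}$. Let $a\uparrow1$ and $y\uparrow L$. ∎

### S4 Rigidity of the Oscillation

We first show that a gap forces a minimum amount of oscillation, and that the minimum is attained only by the sign patterns of sinusoids.

**Lemma 5.** *Along one subsequence, let $(T,S)$ be a local limit on $J$. Along the same subsequence, let $\rho$ be the Riesz measure of a potential of $v_B-u_B^*$, where $u^*$ denotes the constant value on $J$. Assume one of the following.*

- *Vector case: $B=\mathcal A$.*
- *Scalar case: $B=\{j\}$, and $S_j-\bar s(T)$ has a gap for some continuous $\bar s:J\to(a_j,b_j)$.*

*Then:*

*(a) $\rho(J)\ge|J|/\pi$.*

*(b) Suppose equality holds and $u_B^*=0$. On an extension of the probability space, there are random functions*
$$\bar V_l(t)=\beta_l+\operatorname{Re}(\alpha_le^{\mathrm it}),\qquad l\in B,$$
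*almost surely not all zero, such that $S_l=c$ almost everywhere on $\{\bar V_l>0\}$ and $S_l=1$ almost everywhere on $\{\bar V_l<0\}$. In the vector case, $\sum_l\bar V_l=0$.*

*Proof.* **Step 1: a rescaling that preserves signs.** Fix an integer $L\ge2$. On the strip $|\operatorname{Im}z|<L/m$, the subharmonic function $\log|v_B-u_B^*|$ is bounded above. Its least harmonic majorant is symmetric under conjugation. It therefore equals $\operatorname{Re}\Phi_n$ for an analytic $\Phi_n$ that is real on the real axis. Put
$$F_n=e^{L-\Phi_n}(v_B-u_B^*).$$
Then $|F_n|\le e^L$ on the strip. On the real axis, $F_n$ has the same coordinate signs as $v_B-u_B^*$.

Let $\rho_n$ be the Riesz measure of $\log|v_B-u_B^*|$, and let $G_n$ be the Green function of the strip. The Riesz decomposition gives
$$\log|F_n(\tau)|=L-\int G_n(\tau,\zeta)\,d\rho_n(\zeta).$$
The Green function satisfies
$$\int_{\mathbb R}G_n(\tau,\zeta)\,d\tau=\pi(L/m-|\operatorname{Im}\zeta|)\le\pi L/m.$$
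It is also at most $C\exp\{-\pi m|\tau-\operatorname{Re}\zeta|/(2L)\}$ when $|\tau-\operatorname{Re}\zeta|\ge L/m$.

The measures $\rho_n/m$ are periodic and converge vaguely to $\rho$. Points $\zeta$ outside any fixed neighborhood of $J$ thus contribute $o(1)$ to the integral over $\tau\in J$. Shrinking closed neighborhoods to $J$ gives
$$\liminf_nE\log|F_n(T)|\ge L\{1-\pi\rho(J)/|J|\}.$$

By Montel's theorem, we may pass to a subsequence along which $F_n(T+z/m)$ converges in distribution, jointly with the pair defining $(T,S)$. Call the limit $V^L$. It is analytic and bounded by $e^L$ on $|\operatorname{Im}z|<L$, and $(T,S,V^L)$ is stationary. By upper semicontinuity,
$$E\log|V^L(0)|\ge L\{1-\pi\rho(J)/|J|\}.\tag{9}$$

Before the limit, $s_l\ge b_l$ where $F_{n,l}>0$, and $s_l\le a_l$ where $F_{n,l}<0$. Products of weak-star convergent and locally uniformly convergent functions pass to the limit. Hence $V=V^L$ satisfies, almost everywhere,
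$$S_l=b_l\ \text{ on }\{V_l>0\},\qquad S_l=a_l\ \text{ on }\{V_l<0\}.\tag{10}$$
In the vector case, also $\sum_lV_l=0$.

**Step 2: a bound independent of $L$.** Put $e_l=\mu_l(T)S_l-\mu_1(T)S_1$ in the vector case, and $e=S_j-\bar s(T)$ in the scalar case. Then $e$ is bounded and has a gap.

There is an $\eta>0$, independent of $L$, such that
$$e\cdot V^L\ge\eta|V^L|\quad\text{almost everywhere on }\mathbb R.\tag{11}$$
In the scalar case this is immediate from (10). In the vector case, the zero sum gives $e\cdot V^L=\sum_l(\mu_lS_l-\theta_0)V_l^L$. By (6), (10) and compactness of $J$, each term is at least a fixed positive multiple of $|V_l^L|$, with at most one exception. The exceptional term is zero, and its coordinate is minus the sum of the others. This proves (11).

Define the correlation function
$$\Gamma_L(h)=E\int_0^1e(t)\cdot V^L(t+h)\,dt.$$
It is analytic and $O(e^L)$ on $|\operatorname{Im}h|<L$. For real $h$, stationarity gives $\Gamma_L(h)=E\int_0^1e(t-h)\cdot V^L(t)\,dt$. So $\Gamma_L$ has a gap. Lemma 4 and (11) yield
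$$E|V^L(0)|\le C_1,\tag{12}$$
where $C_1\ge1$ does not depend on $L$. By (9) and Jensen's inequality, $L\{1-\pi\rho(J)/|J|\}\le\log C_1$ for every $L$. This proves (a).

**Step 3: a nonzero band-limited limit.** Assume the hypotheses of (b). Apply the three-lines theorem to the $L^1$-valued analytic function $z\mapsto V^L(z)$. From (12), stationarity and $|V^L|\le e^L$, we get
$$E|V^L(z)|\le C_1e^{|\operatorname{Im}z|}.\tag{13}$$
The sub-mean inequality then bounds $E\sup|V^L|$ on every fixed disc, uniformly for large $L$.

Along a sequence $L\to\infty$, the triple $(T,S,V^L)$ therefore converges in distribution to a stationary triple $(T,S,V)$ with $V$ entire. Relations (10) and (13) persist, as does the zero sum in the vector case.

By (9), $E\log|V^L(0)|\ge0$. Together with (12), this bounds the expected negative part of $\log|V^L(0)|$ by $C_1$. Fatou's lemma shows that $V(0)\ne0$ almost surely.

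**Step 4: the signs are periodic.** Define $\Gamma$ as in Step 2, with $V$ in place of $V^L$. It is entire and $O(e^{|\operatorname{Im}h|})$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in $[-1,1]$. It also has a gap, so its spectrum lies in $\{-1,1\}$. Being bounded on $\mathbb R$, it is a linear combination of $e^{\mathrm ih}$ and $e^{-\mathrm ih}$. Consequently
$$0=\Gamma(0)-\Gamma(2\pi)=E\int_0^1\{e(t)-e(t-2\pi)\}\cdot V(t)\,dt.$$
The integrand is a sum of positive multiples of $\{S_l(t)-S_l(t-2\pi)\}V_l(t)$. In the vector case this uses $\sum_lV_l=0$. Each of these terms is nonnegative by (10), so each vanishes almost everywhere on $[0,1]$, and by stationarity on $\mathbb R$.

If $V_l\not\equiv0$, its zeros are isolated, so $S_l$ is $2\pi$-periodic. Since $a_l=1<c=b_l$, (10) shows that $\operatorname{sign}V_l$ is $2\pi$-periodic almost everywhere. This also holds when $V_l\equiv0$.

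**Step 5: averaging.** Let $\Sigma=(\operatorname{sign}V_l)_{l\in B}$, regarded as an element of $L^\infty$. Using a regular conditional distribution, put $\bar V(z)=E\{V(z)\mid\Sigma\}$. This function is entire, satisfies (13), and has the same coordinate signs as $V$ almost everywhere on $\mathbb R$. It has zero sum in the vector case.

By Step 4 and stationarity, $(\Sigma,V(\cdot+2\pi))$ has the same law as $(\Sigma,V)$. So $\bar V$ is $2\pi$-periodic. Shifting the contour in (13), its Fourier coefficient of order $d$ has expected norm at most $C_1e^{(1-|d|)y}$ for every $y>0$. The coefficients with $|d|\ge2$ vanish, which proves (b). ∎

We next show that a single decision boundary forces equality in Lemma 5(a) everywhere.

**Lemma 6.** *Let $B=\mathcal A$, or let $B=\{j\}$ with $j$ regular. For every constant real vector $u$, every potential of $v_B-u_B$ equals $|\operatorname{Im}z|$.*

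*Proof.* Choose adjacent cells $J_1,J_2$, with common endpoint $\tau_0$, on which $u_B^*$ takes different values $u^1,u^2$. For $B=\mathcal A$, such cells exist by Assumption 2.

For $B=\{j\}$, take the cells in the definition of regularity. At $\tau_0$ we have $\mu_j=c\mu_{(1)}$, so $j$ is best on neither cell. On either cell, the best treatment $i$ has $S_i\equiv c$. Lemma 2 and (6) then verify the scalar case of Lemma 5, with $\bar s=c\mu_{(1)}/\mu_j$.

Given any subsequence, pass to a further one along which $v_B-u^1$ and $v_B-u^2$ have potentials $U_1$ and $U_2$. Since $u^1\ne u^2$, the triangle inequality gives
$$\max(U_1,U_2)\ge0\quad\text{almost everywhere}.\tag{14}$$

For $a=1,2$, put $D_a=|\operatorname{Im}z|-U_a$, which is nonnegative by Lemma 3. By Lemma 5(a), the Riesz measure of $U_a$ dominates $d\tau/\pi$ on $J_a$. Thus $D_a$ agrees almost everywhere with a nonnegative superharmonic function on the connected domain $(\mathbb C\setminus\mathbb R)\cup J_a$. This function is either identically zero or strictly positive.

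Suppose it is positive. Near $\tau_0$, its domain is a disc slit along one radius. A square root maps this slit disc onto a half-disc. Near the center of the diameter, a positive superharmonic function on a half-disc is at least a constant times the distance to the diameter, by comparison with a Green function. Hence, for some $\eta'>0$,
$$D_a(\tau_0+z)\ge\eta'|z|^{1/2}$$
for almost all small $z$ with $\pi/4<\arg z<3\pi/4$. Since $|\operatorname{Im}z|=o(|z|^{1/2})$, we have $U_a<0$ almost everywhere in a small sector.

By (14), this cannot hold for both values of $a$. So one of $U_1,U_2$ equals $|\operatorname{Im}z|$. Along a further subsequence, $|v_B(z)|\to\infty$ for almost every $z$. Subtracting any other constant therefore gives the same potential. ∎

### S5 Proofs for Section 4

**Proof of Theorem 2.** Take a subsequence along which $I$ converges weakly to $q$. Let $J$ be a compact interval in a cell of $R_3$, and extract a local limit. By Lemma 6, the vector case of Lemma 5(b) applies. It gives sinusoids, not all zero, with
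$$\sum_l\alpha_l=0,\qquad\sum_l\beta_l=0.$$

Fix a probability density $\psi$ whose Fourier transform has compact support in $(-1,1)$, such as a Fejér kernel. At least one $S_i$ is $2\pi$-periodic, and for that index $\psi*S_i$ is its mean. By Lemma 2, all the functions $\mu_l(T)\,\psi*S_l$ equal one random constant. Write
$$\psi*S_l=1+(c-1)Q_l,\qquad0\le Q_l\le1.$$
The $Q_l$ are ordered oppositely to the $\mu_l(T)$. If $\bar V_l\not\equiv0$, then $Q_l$ is the fraction of a period on which $\bar V_l>0$. It follows that
$$Q_l<1\quad\Longrightarrow\quad\beta_l\le-|\alpha_l|\cos(\pi Q_l).\tag{15}$$
This also holds when $\bar V_l\equiv0$.

Relabel so that $Q_1\ge\dots\ge Q_k$, and suppose $Q_1+Q_2<1$. Then (15) applies to every $l$. If all $\alpha_l$ were zero, (15) and $\sum_l\beta_l=0$ would give $\bar V\equiv0$. Hence $N=\sum_{l\ge2}|\alpha_l|$ is positive, and $|\alpha_1|\le N$.

Put $\gamma_l=\cos(\pi Q_l)$. Then $\gamma_1\le\dots\le\gamma_k$ and $\gamma_1+\gamma_2>0$, so also $\gamma_2>0$. Therefore
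$$0=-\sum_l\beta_l\ \ge\ \gamma_1|\alpha_1|+\gamma_2N\ \ge\ \min(\gamma_2,\gamma_1+\gamma_2)\,N\ >\ 0,$$
a contradiction. Thus $Q_1+Q_2\ge1$. The same argument applied to $-\bar V$ and $1-Q$ gives $Q_{k-1}+Q_k\le1$.

Return to the original labels. For continuous $g$ on $J$,
$$E\Big[g(T)\int\psi(t)\,s_l(T-t/m)\,dt\Big]=\frac1{|J|}\int_Jg\,\{1+(c-1)I_l\}\,d\tau+o(1).$$
Passing to the limit gives $q_l(T)=E(Q_l\mid T)$. The ordering of the treatments depends only on $T$, so both inequalities pass to $q$. Exhausting the cells of $R_3$ by compact intervals proves the first claim.

Substitution in (2) gives (3). When all means equal $\mu$, (3) forces $\theta=(1+c)\mu/2$. Every weak limit point then equals $1/2$. ∎

**Proof of Theorem 3.** We first show that in every local limit, $(S_j-1)/(c-1)$ is the indicator of the set where a nonzero shifted sinusoid is positive, and that its mean is $q_j(T)$.

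In case 1, the two sinusoids in the preceding proof are negatives of each other, so both are nonzero. The identity $Q_1+Q_2=1$ gives $Q_j=q_j(T)$.

In case 2, the best treatment $i$ has $S_i\equiv c$. By Lemma 2, $S_j-c\mu_{(1)}(T)/\mu_j(T)$ has a gap.

In case 3, the preceding proof shows that all $Q_l$ equal $1/2$ and that some $S_i$ is periodic. By Lemma 2, $S_j-(1+c)/2$ has a gap.

In cases 2 and 3, Lemma 6 and the scalar case of Lemma 5(b) now supply the sinusoid, and the gap identifies the mean. Since $s_j=1+(c-1)I_j$ on the cell outside a set of vanishing measure, every subsequential limit of $I_j(T+\cdot/m)$ has the form
$$\chi_{T,\varphi}(t)=1\{\cos(t-\varphi)\ge\cos(\pi q_j(T))\}$$
for some phase $\varphi$.

For functions $0\le f\le1$, define
$$\Psi(\tau,f)=\min_\varphi\int_{-r}^r\{f(1-\chi_{\tau,\varphi})+(1-f)\chi_{\tau,\varphi}\}\,dt.$$
The map $(\tau,\varphi)\mapsto\chi_{\tau,\varphi}$ is continuous from a compact set into $L^1[-r,r]$. So $\Psi$ is bounded and jointly continuous when $f$ has the weak-star topology. It vanishes in every limit, and hence $E\Psi(T,I_j(T+\cdot/m))\to0$. For an indicator $f$, the integrand in $\Psi$ is $|f-\chi_{\tau,\varphi}|$. This is the assertion. ∎

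**Proof of Corollary 2.** Apply case 3 of Theorem 3 to each $j$, with $r=2\pi$. Since $q_j=1/2$, the approximating indicator satisfies $\chi(t+\pi)=1-\chi(t)$ almost everywhere. Averaging over $t\in[0,1]$ gives
$$\int_J|I_j(\tau+\pi/m)+I_j(\tau)-1|\,d\tau\to0.$$
Sum over $j$. ∎
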